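# Frequency-wise convergence rates for the tensor greedy double block extended Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor greedy double block extended Kaczmarz (TGDBEK) method computes the minimum-norm least-squares solution of $\mathcal A*\mathcal X=\mathcal B$. Its known convergence factor is governed by the smallest nonzero singular value of $\mathrm{bcirc}(\mathcal A)$. For the unchanged method, every threshold $\eta\in(0,1]$ and every $\mathcal A$ without zero horizontal or lateral slices, we prove a factor governed by weighted condition numbers of the individual Fourier slices. It is never larger than the known factor, and it depends neither on the run nor on the conditioning of the selected blocks. The condition number of $\mathrm{bcirc}(\mathcal A)$ enters the iteration count only through its logarithm. If the slice condition numbers are bounded and the solution satisfies a source condition, convergence is linear uniformly in the smallest singular value. The bound also reflects how the data are distributed over the frequencies. For $\eta<1$ and large slice condition numbers, the leading term of the resulting iteration count is optimal in the worst case, with the error measured up to polynomial factors.

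**Keywords.** Tensor equations, extended Kaczmarz, greedy block selection, t-product, worst-case convergence.

## 1 Introduction

We study the possibly inconsistent tensor system

$$\mathcal A*\mathcal X=\mathcal B,\qquad \mathcal A\in\mathbb R^{N_1\times N_2\times N_3},\quad \mathcal B\in\mathbb R^{N_1\times K\times N_3},\tag{1}$$

where $*$ is the t-product [3, 4]. The goal is the minimum-norm least-squares solution $\mathcal X_*=\mathcal A^\dagger*\mathcal B$. In deblurring, $\mathcal A$ damps some frequencies of the third mode far more than others. Hence $\mathrm{bcirc}(\mathcal A)$ can be very ill-conditioned even when each Fourier slice of $\mathcal A$ is well-conditioned.

For matrices, Zouzias and Freris [6] extended the randomized Kaczmarz method [5] to least squares by adding column steps. Niu and Zheng [7] project onto all rows whose normalized squared residual is at least a fraction $\eta$ of the largest. Sun and Qin [8] use this rule for both rows and columns.

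Ma and Molitor [9] brought the Kaczmarz method to the t-product, and extended versions appear in [10, 11]. Mabiala [1] introduced TGDBEK, the tensor form of [8]. Its convergence theorem, as revised by Mabiala and Tondji [2, Theorem 3.2], reads

$$\|\mathcal X^{(k)}-\mathcal X_*\|_F^2\le \alpha^k\|\mathcal X_*\|_F^2+\gamma\beta\,\frac{\alpha^k-\beta^k}{\alpha-\beta}\,\|\mathcal A*\mathcal X_*\|_F^2,\qquad \beta=1-\eta\frac{\sigma_{\min}^2(\mathrm{bcirc}(\mathcal A))}{\|\mathrm{bcirc}(\mathcal A)\|_F^2}.\tag{2}$$

Here $\alpha$ depends on the fraction of the error captured by the blocks during the run, and $\gamma$ depends on the smallest nonzero singular value of the row blocks. We compare with (2) because the proof in [1] bounds the spectral norm of a subtensor by its Frobenius norm, which can fail for $N_3>1$. The recent greedy method of Li, Shen, Shao and Yin [13] for consistent systems also has a global factor, $1-(N_1+1)/(2N_1\kappa^2)$, where $\kappa$ is the condition number of $\mathrm{bcirc}(\mathcal A)$.

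The closest earlier result is the Fourier-domain bound in [9]. For consistent systems and random sampling, it is determined by the worst Fourier slice. Random sampling ignores the data, so the frequencies can be analyzed separately. The adaptive rules of [12], also for consistent systems, rank slices by the length of the projection step. TGDBEK instead ranks them by residuals summed over all frequencies. A strong frequency can therefore dictate both blocks while a weak one makes no progress.

We quantify this competition. Each frequency $f$ has a weighted condition number $\Gamma_f$ and a data size $b_f$, and Theorem 3.1 bounds the error in terms of these numbers and the smallest singular values of the slices. Let $\Gamma_*$ be the largest $\Gamma_f$ with $b_f>0$. The main consequences are the following.

- Relative error $\varepsilon$ is reached in $O(\Gamma_*\log(2\Gamma_*\kappa/\varepsilon))$ iterations, and always $1-1/\Gamma_*\le\beta$. For the separable blur of Example 4.1, the guarantee improves from order $N_3^3\log(1/\varepsilon)$ to order $\log(N_3/\varepsilon)$.
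- If $\mathcal X_*=(\mathcal A^\top*\mathcal A)^\nu*\mathcal W$ with $\nu>0$, the squared error is $O\big(k^2e^{-\nu k/((\nu+1)\Gamma_*)}\big)$. The constant depends only on $\nu,\Gamma_*,\|\mathcal A\|_2$ and $\|\mathcal W\|_F$.
- For $\eta<1$ and any prescribed Fourier data with large $\Gamma_f$, there is a system on which the leading term of our iteration count is nearly attained (Theorem 4.2). In particular, $\log\kappa$ cannot be removed and $\nu/(\nu+1)$ cannot be increased.

The proof uses that all projections decrease every frequency-weighted norm, so the weights can be matched to the selection rule. Viewing the column steps as a coordinate descent that the row steps follow comes from [14, 15]. The integral in (6) is modeled on the spectral profile bound for Markov chains [16]. The splitting used with the source condition is standard in regularization theory [17].

Section 2 contains the notation and two lemmas. Section 3 recalls the algorithm and proves the convergence theorem. Section 4 gives analytic examples and the lower bound, and Section 5 concludes.

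## 2 Notations and preliminaries

### 2.1 Basic notation

Calligraphic letters denote tensors, and $[m]=\{1,\dots,m\}$. From now on $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\sigma_{\min}$ is the smallest *nonzero* singular value. We set $\|\mathcal A\|_2=\|\mathrm{bcirc}(\mathcal A)\|_2$ and $\kappa=\|\mathcal A\|_2/\sigma_{\min}(\mathrm{bcirc}(\mathcal A))$.

The algorithm divides by the norms of the slices $\mathcal A_{i,:,:}$ and $\mathcal A_{:,j,:}$, so we assume that none of them is zero. We also assume $\mathcal X_*\ne\mathcal O$, since otherwise every $\mathcal X^{(k)}$ is zero.

### 2.2 Tensor preliminaries

The t-product is $\mathcal A*\mathcal X=\mathrm{fold}(\mathrm{bcirc}(\mathcal A)\,\mathrm{unfold}(\mathcal X))$. The tensors $\mathcal A^\top$ and $\mathcal A^\dagger$ correspond to the transpose and pseudoinverse of the block circulant matrix $\mathrm{bcirc}(\mathcal A)$. For $f=0,\dots,N_3-1$ and $\zeta=e^{-2\pi\mathrm i/N_3}$, define the Fourier slices

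$$A_f=\sum_{l=1}^{N_3}\zeta^{f(l-1)}\mathcal A_{:,:,l},\qquad X_f=\frac1{\sqrt{N_3}}\sum_{l=1}^{N_3}\zeta^{f(l-1)}\mathcal X_{:,:,l}.$$

The second normalization is used for all data, iterates and errors.

The Fourier transform block-diagonalizes $\mathrm{bcirc}(\mathcal A)$ unitarily, with blocks $A_f$ [3, 4]. Thus $\mathcal A$, $\mathcal A^\top$ and $\mathcal A^\dagger$ act at frequency $f$ as $A_f$, $A_f^H$ and $A_f^\dagger$, and the same holds for subtensors. Moreover,

$$\|\mathcal X\|^2=\sum_f\|X_f\|^2,\qquad \|\mathrm{bcirc}(\mathcal A)\|^2=\sum_f\|A_f\|^2=N_3\|\mathcal A\|^2.$$

Tensors in $\mathrm{range}(\mathcal A)$ or $\mathrm{range}(\mathcal A^\top)$ vanish at frequencies with $A_f=0$. We omit these frequencies from all sums and extrema.

**Definition 2.1.** Let $\sigma_f=\sigma_{\min}(A_f)$ and

$$c_f=\max\left\{\max_i\frac{\|(A_f)_{i,:}\|^2}{\|\mathcal A_{i,:,:}\|^2},\ \max_j\frac{\|(A_f)_{:,j}\|^2}{\|\mathcal A_{:,j,:}\|^2}\right\}.$$

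The weight, condition number and data size of frequency $f$ are

$$L_f=\eta\,c_f\|\mathcal A\|^2+(1-\eta)\|A_f\|_2^2,\qquad \Gamma_f=\frac{L_f}{\sigma_f^2},\qquad b_f=L_f\|A_fX_{*,f}\|^2.\tag{3}$$

We put $\Gamma_*=\max\{\Gamma_f:b_f>0\}$.

Summing over columns gives $\|A_f\|^2\le c_f\|\mathcal A\|^2$, and Parseval's identity gives $c_f\le N_3$. Hence

$$\sigma_f^2\le\|A_f\|_2^2\le L_f\le c_f\|\mathcal A\|^2\le\|\mathrm{bcirc}(\mathcal A)\|^2.\tag{4}$$

For example, if all horizontal slices have the same norm, and so do all lateral slices, then $\Gamma_f\le\max\{N_1,N_2\}\,\|A_f\|_2^2/\sigma_f^2$. This holds however small $A_f$ is compared with the other Fourier slices.

**Definition 2.2.** For $w\ge0$ let

$$\Psi(w)=\max\Big\{\sum_f(1-\Gamma_f^{-1})v_f:\ 0\le v_f\le b_f,\ \sum_fv_f\le w\Big\},$$

and define

$$w_0=\sum_fb_f,\qquad w_{k+1}=\Psi(w_k).\tag{5}$$

For $v,w>0$ let

$$G(v)=\min\Big\{g\ge0:\sum_{\Gamma_f>g}b_f\le v\Big\},\qquad T(w)=\int_w^\infty G(v)\,\frac{dv}{v}.\tag{6}$$

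Thus $G(v)$ is the worst condition number that remains after discarding data of total size at most $v$. The function $G$ is nonincreasing, is at least $1$ for $v<w_0$, and vanishes for $v\ge w_0$.

### 2.3 Two lemmas

**Lemma 2.3.** *Let $\mathcal V\in\mathrm{range}(\mathcal A)$, and call $\|\mathcal A_{:,j,:}^\top*\mathcal V\|^2/\|\mathcal A_{:,j,:}\|^2$ the score of $j$. Let $U$ be the set of indices whose score is at least $\eta$ times the largest, and let $\mathcal V^+=\mathcal V-\mathcal A_{:,U,:}*\mathcal A_{:,U,:}^\dagger*\mathcal V$. Then*

$$\|V_f^+\|^2+\|V_f-V_f^+\|^2=\|V_f\|^2\quad\text{for every }f,\tag{7}$$

$$\sum_fL_f\|V_f^+\|^2\le\sum_f(1-\Gamma_f^{-1})L_f\|V_f\|^2.\tag{8}$$

*The same holds for $\mathcal A^\top$ in place of $\mathcal A$, with the same constants.*

*Proof.* The matrix $\Delta_f=V_f-V_f^+$ is the orthogonal projection of $V_f$ onto the range of $(A_f)_{:,U}$. This gives (7), and it shows that $(A_f)_{:,j}^HV_f=(A_f)_{:,j}^H\Delta_f$ for $j\in U$.

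Let $r_j=\|\mathcal A_{:,j,:}^\top*\mathcal V\|$ and let $\mu$ be the largest score. Since $\mu$ is attained in $U$,

$$\mu\le\sum_fc_f\|\Delta_f\|^2,\qquad \sum_{j\in U}r_j^2\le\sum_f\|A_f\|_2^2\|\Delta_f\|^2.$$

For $j\notin U$ we have $r_j^2\le\eta\mu\|\mathcal A_{:,j,:}\|^2$. For $j\in U$ we have $r_j^2\le\eta\mu\|\mathcal A_{:,j,:}\|^2+(1-\eta)r_j^2$. As the columns of $V_f$ lie in the range of $A_f$,

$$\sum_f\sigma_f^2\|V_f\|^2\le\sum_jr_j^2\le\eta\mu\|\mathcal A\|^2+(1-\eta)\sum_{j\in U}r_j^2\le\sum_fL_f\|\Delta_f\|^2.$$

Together with (7), this is (8). Transposition leaves $\sigma_f$, $c_f$ and $L_f$ unchanged. ∎

**Lemma 2.4.**

1. *$\Psi$ is nondecreasing, and $\Psi(w+h)\le\Psi(w)+h$ for $w,h\ge0$.*
2. *$w_k\le(1-1/\Gamma_*)^kw_0$.*
3. *If $w>0$ and $k\ge T(w)+1$, then $w_k\le(k+1)w$.*

*Proof.* Monotonicity is clear. A vector feasible for $w+h$ becomes feasible for $w$ after its entries are lowered by at most $h$ in total, and all coefficients lie in $[0,1)$. This proves 1. Part 2 follows from $\Psi(w)\le(1-1/\Gamma_*)w$.

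For 3, put $\delta=1/(k+1)$ and suppose $\delta w_k>w$. Then $w_0\ge\dots\ge w_k>0$. For $l<k$ let $g=G(\delta w_l)\ge1$. The frequencies with $\Gamma_f>g$ have total data size at most $\delta w_l$, so

$$w_{l+1}\le(1-1/g)w_l+\delta w_l/g\le w_l\,e^{-(1-\delta)/g}.$$

Since $G$ is nonincreasing,

$$\int_{\delta w_{l+1}}^{\delta w_l}G(v)\frac{dv}v\ge g\log\frac{w_l}{w_{l+1}}\ge1-\delta.$$

Summing over $l<k$ gives $T(w)\ge k(1-\delta)>k-1$, a contradiction. ∎

## 3 The TGDBEK algorithm and its convergence

**Algorithm 1** (TGDBEK [1, 2]). Given $\eta\in(0,1]$, set $\mathcal X^{(0)}=\mathcal O$ and $\mathcal Z^{(0)}=\mathcal B$. For $k=0,1,\dots$:

1. Let $U_k$ consist of the $j$ for which $\|\mathcal A_{:,j,:}^\top*\mathcal Z^{(k)}\|^2/\|\mathcal A_{:,j,:}\|^2$ is at least $\eta$ times its maximum.
2. Set $\mathcal Z^{(k+1)}=\mathcal Z^{(k)}-\mathcal A_{:,U_k,:}*\mathcal A_{:,U_k,:}^\dagger*\mathcal Z^{(k)}$ and $\mathcal R=\mathcal B-\mathcal Z^{(k+1)}-\mathcal A*\mathcal X^{(k)}$.
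3. Let $J_k$ consist of the $i$ for which $\|\mathcal R_{i,:,:}\|^2/\|\mathcal A_{i,:,:}\|^2$ is at least $\eta$ times its maximum.
4. Set $\mathcal X^{(k+1)}=\mathcal X^{(k)}+\mathcal A_{J_k,:,:}^\dagger*\mathcal R_{J_k,:,:}$.

**Theorem 3.1.** *Let (1) be consistent or inconsistent and of any rank, with the conventions of Section 2.1, and let $\eta\in(0,1]$. For every $k\ge0$ and $s>0$,*

$$\|\mathcal X^{(k)}-\mathcal X_*\|^2\le(k+2)^2\Big(\frac{w_k}{s^4}+\sum_{\sigma_f<s}\frac{b_f}{\sigma_f^4}\Big).\tag{9}$$

*Consequently, for every $w>0$,*

$$\|\mathcal X^{(k)}-\mathcal X_*\|^2\le(k+2)^3\sum_f\frac{\min\{b_f,w\}}{\sigma_f^4}\qquad\text{whenever }k\ge T(w)+1.\tag{10}$$

*Proof.* **Column steps.** Let $\mathcal B^\perp=\mathcal B-\mathcal A*\mathcal X_*$ and $\mathcal D^{(k)}=\mathcal Z^{(k)}-\mathcal B^\perp$. We have $\mathcal A^\top*\mathcal B^\perp=\mathcal O$ and $\mathcal D^{(0)}=\mathcal A*\mathcal X_*$. Hence $\mathcal D^{(k)}\in\mathrm{range}(\mathcal A)$, and $\mathcal D^{(k+1)}=(\mathcal D^{(k)})^+$ in the notation of Lemma 2.3. By (7), (8) and induction,

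$$L_f\|D_f^{(k)}\|^2\le b_f,\qquad\sum_fL_f\|D_f^{(k)}\|^2\le w_k.\tag{11}$$

By (7) again, the step lengths $\delta_{f,k}=\|D_f^{(k)}-D_f^{(k+1)}\|$ satisfy

$$\sum_{k\ge0}L_f\delta_{f,k}^2\le b_f,\qquad\sum_fL_f\delta_{f,k}^2\le w_k.\tag{12}$$

**Row steps.** Let $\mathcal Y^{(k)}=\mathcal X_*-\mathcal A^\dagger*\mathcal D^{(k)}$. Then $\mathcal Y^{(0)}=\mathcal O$ and $\mathcal A*\mathcal Y^{(k)}=\mathcal B-\mathcal Z^{(k)}$. Put

$$\mathcal E^{(k)}=\mathcal X^{(k)}-\mathcal Y^{(k)},\qquad\mathcal V^{(k)}=\mathcal X^{(k)}-\mathcal Y^{(k+1)}.$$

Both tensors lie in $\mathrm{range}(\mathcal A^\top)$, and the residual in Algorithm 1 is $\mathcal R=-\mathcal A*\mathcal V^{(k)}$. Therefore $\mathcal E^{(k+1)}=(\mathcal V^{(k)})^+$ in the notation of Lemma 2.3 for $\mathcal A^\top$. Also,

$$\|V_f^{(k)}-E_f^{(k)}\|\le\delta_{f,k}/\sigma_f.\tag{13}$$

Since $\mathcal E^{(0)}=\mathcal O$, it follows from (7), (13), the Cauchy–Schwarz inequality and (12) that

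$$\|E_f^{(k+1)}\|^2\le\|V_f^{(k)}\|^2\le\Big(\sum_{l=0}^k\frac{\delta_{f,l}}{\sigma_f}\Big)^2\le\frac{(k+1)b_f}{L_f\sigma_f^2}.\tag{14}$$

**Coupling.** Fix $s>0$. Call $f$ *weak* if $\sigma_f<s$ and *strong* otherwise. Define

$$\|\mathcal V\|_s^2=s^2\sum_fL_f\|V_f\|^2,\qquad \ell=s^2\sum_{f\text{ weak}}\frac{b_f}{\sigma_f^2}.$$

We claim that

$$\|\mathcal E^{(k)}\|_s^2\le k^2(w_k+\ell).\tag{15}$$

This holds for $k=0$. Assume it for $k$. In (13), apply the second bound of (12) to the strong frequencies and the first to the weak ones. This gives $\|\mathcal V^{(k)}-\mathcal E^{(k)}\|_s^2\le w_k+\ell$. By the triangle inequality, the numbers

$$v_f=s^2L_f\|V_f^{(k)}\|^2/(k+1)^2$$

have sum at most $w_k+\ell$. By (14), $v_f\le s^2b_f/\sigma_f^2$. Hence $v_f\le b_f$ for strong $f$, and $\ell'=\sum_{f\text{ weak}}v_f\le\ell$. Now (8) and Lemma 2.4(1) give

$$\frac{\|\mathcal E^{(k+1)}\|_s^2}{(k+1)^2}\le\sum_f(1-\Gamma_f^{-1})v_f\le\Psi(w_k+\ell-\ell')+\ell'\le w_{k+1}+\ell.$$

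This proves (15).

**The error.** Let $\rho$ be the expression in parentheses in (9). Since $s/\sigma_f>1$ for weak $f$, we have $w_k+\ell\le s^4\rho$. Using $L_f\ge\sigma_f^2$ in (15), (14) and (11), respectively, we obtain

$$\sum_{f\text{ strong}}\|E_f^{(k)}\|^2\le k^2\rho,\qquad\sum_{f\text{ weak}}\|E_f^{(k)}\|^2\le k\rho,\qquad\|\mathcal Y^{(k)}-\mathcal X_*\|^2\le\sum_f\frac{\|D_f^{(k)}\|^2}{\sigma_f^2}\le\rho.$$

Thus $\|\mathcal X^{(k)}-\mathcal X_*\|\le(\sqrt{k^2+k}+1)\sqrt\rho$, which implies (9).

For (10), use Lemma 2.4(3) and take $s=\min\{\sigma_f:b_f>w\}$. Then $w/s^4$ is the term of a strong frequency in the sum (10), and every weak frequency has $b_f\le w$. If no $b_f$ exceeds $w$, let $s\to\infty$. ∎

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following hold.*

*(a) For all $k\ge0$,*

$$\|\mathcal X^{(k)}-\mathcal X_*\|^2\le\Gamma_*\kappa^4(k+2)^2(1-1/\Gamma_*)^k\,\|\mathcal X_*\|^2.$$

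*(b) If $\mathcal X_*=(\mathcal A^\top*\mathcal A)^\nu*\mathcal W$ with $\nu>0$, the power being taken in each Fourier slice, then*

$$\|\mathcal X^{(k)}-\mathcal X_*\|^2\le2\,\Gamma_*^{2+2\nu}(k+2)^2\exp\Big(-\frac{\nu}{\nu+1}\frac k{\Gamma_*}\Big)\|\mathcal A\|_2^{4\nu}\|\mathcal W\|^2.$$

*(c) Let $p>5$, $m_p=\sum_f\Gamma_f^pb_f$ and $L_-=\min_fL_f$. Then, for $k\ge2$ and a constant $C_p$ depending only on $p$,*

$$\|\mathcal X^{(k)}-\mathcal X_*\|^2\le C_p\,k^{5-p}\,m_p/L_-^2.$$

*Proof.* (a) In (9) take $s=\min_f\sigma_f$. Then use Lemma 2.4(2) and $w_0\le\Gamma_*\|\mathcal A\|_2^4\|\mathcal X_*\|^2$.

(b) By (3) and (4), $b_f\le(\Gamma_*\sigma_f^2)^{2+2\nu}\|W_f\|^2$. The expression in parentheses in (9) is therefore at most

$$\Gamma_*^{2+2\nu}\|\mathcal W\|^2\big(e^{-k/\Gamma_*}\|\mathcal A\|_2^{4+4\nu}s^{-4}+s^{4\nu}\big).$$

Take $s=\|\mathcal A\|_2\,e^{-k/(4(\nu+1)\Gamma_*)}$.

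(c) Markov's inequality gives $G(v)\le(m_p/v)^{1/p}$, so $T(w)\le p(m_p/w)^{1/p}$. By Lemma 2.4(3), $w_k\le(k+1)m_p(p/(k-1))^p$. Take $s^2=L_-/k$ in (9). If $\sigma_f<s$, then $\Gamma_f>k$, and so $b_f/\sigma_f^4\le k^{2-p}\Gamma_f^pb_f/L_-^2$. ∎

**Remark 3.3.** By (4),

$$1-\frac1{\Gamma_*}\le1-\frac{\sigma_{\min}^2(\mathrm{bcirc}(\mathcal A))}{\|\mathrm{bcirc}(\mathcal A)\|^2}\le\beta\le\max\{\alpha,\beta\}.$$

So the convergence factor in (a) never exceeds that of (2), and $\alpha$ and $\gamma$ are no longer needed. This compares the factors only, not the prefactors. Part (b) needs no lower bound on $\sigma_{\min}(\mathrm{bcirc}(\mathcal A))$. Part (c) also allows arbitrarily ill-conditioned slices, provided that they carry little data.

## 4 Examples and sharpness

**Example 4.1 (Separable blur).** Let $\mathcal A_{:,:,l}=a_lM$ for a matrix $M$ and a vector $a$ with discrete Fourier transform $\hat a$. Then $A_f=\hat a_fM$ and $c_f\|\mathcal A\|^2=|\hat a_f|^2\|M\|^2$. Hence

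$$\Gamma_*=\frac{\eta\|M\|^2+(1-\eta)\|M\|_2^2}{\sigma_{\min}^2(M)},\qquad\frac1{1-\beta}=\frac{\sum_f|\hat a_f|^2}{\min_f|\hat a_f|^2}\cdot\frac{\|M\|^2}{\eta\,\sigma_{\min}^2(M)}.$$

The new factor does not depend on $a$ or $N_3$.

Take $a=(1,1,0,\dots,0)$ with $N_3\ge3$ odd. Then $\sum_f|\hat a_f|^2=2N_3$ and $\min_f|\hat a_f|=2\sin(\pi/(2N_3))$. For fixed $M$ and $\eta$, the bound (2) needs at least order $N_3^3$ iterations per digit. Since $\kappa$ is of order $N_3$, the bound of [13], whose iterations are cheaper, needs order $N_3^2$. Corollary 3.2(a) gives relative error $\varepsilon$ after $O(\log(N_3/\varepsilon))$ iterations in total.

We now show that the count in (10) has the right leading term for arbitrary prescribed Fourier data.

**Theorem 4.2.** *Let $\eta,\varepsilon\in(0,1)$ and $m\ge1$. There is $C=C(\eta,\varepsilon,m)$ with the following property. Let $\bar\Gamma_f\ge C$, $\bar\sigma_f>0$ and $\bar b_f>0$ for $f\in[m]$, and let $0<w<\max_f\bar b_f$. With $\max\emptyset=0$, put*

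$$\bar G(v)=\max\{\bar\Gamma_f:\bar b_f>v\},\qquad\bar T=\int_w^\infty\bar G(v)\frac{dv}v,\qquad g=\bar G(w).$$

*Call a system admissible if $N_3=2m+1$, $A_0=0$, and $\Gamma_f\le\bar\Gamma_f$, $\sigma_f=\bar\sigma_f$, $b_f\le\bar b_f$ for $f\in[m]$.*

*(a) Every admissible system satisfies*

$$\|\mathcal X^{(k)}-\mathcal X_*\|^2\le2N_3(k+2)^3\sum_{f=1}^m\frac{\min\{\bar b_f,w\}}{\bar\sigma_f^4}\qquad\text{for }k\ge\bar T+1.$$

*(b) Some admissible inconsistent system with $K=3$ satisfies*

$$\|\mathcal X^{(k)}-\mathcal X_*\|^2\ge\frac{\eta^2}2\sum_{f=1}^m\frac{\min\{\bar b_f,w\}}{\bar\Gamma_f^2\,\bar\sigma_f^4}\qquad\text{for }0\le k\le(1-\varepsilon)\bar T-2mg\log g.$$

*Proof.* (a) Frequencies $f$ and $N_3-f$ are conjugate and have the same constants. If $\Gamma_f>\bar G(v)$, then $b_f\le v$. Hence $G(N_3v)\le\bar G(v)$ and $T(N_3w)\le\bar T$. Apply (10) with $N_3w$ in place of $w$.

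(b) We build a system in which the frequencies control the column selection one after another, while part of the data remains untouched.

**Parameters.** Choose $\eta'\in(0,\eta)$ and $n\ge1$ such that, with $N_2=4m+2n+1$,

$$\frac{\eta N_2+4m}{2n\eta'}\le1+\frac\varepsilon2.$$

Let $C_0=12m/(\eta-\eta')$. Define acute angles $\varphi_f$ and numbers $t_f$ by

$$\sin^2\varphi_f=(1+\varepsilon/2)/\bar\Gamma_f,\qquad t_f=2\sqrt{\eta'}\sin(\varphi_f/2).$$

Take $C\ge\max\{C_0,2/\varepsilon\}$ so large that $\bar\Gamma_f\ge C$ implies

$$\cos^2\varphi_f\ge\max\{\eta,\tfrac12\},\qquad2\sin^2(\varphi_f/2)+2(n+1)t_f^2\le1.\tag{16}$$

**The tensor.** Let $N_1\ge n+6$ be a power of two. Let $e_1,\dots,e_5,u_0,\dots,u_n$ be distinct standard basis vectors of $\mathbb R^{N_1}$. Assign two *driving* and two *stopping* column indices to each $f\in[m]$. The remaining indices are $2n$ *shared* ones and a *last* one. Define $M_f\in\mathbb R^{N_1\times N_2}$ by the following unit columns.

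| Indices | Columns of $M_f$ |
|---|---|
| driving indices of $f$ | $\cos(\varphi_f/2)e_2\pm\sin(\varphi_f/2)e_1$ |
| stopping indices of $f$ | $t_fe_1\pm(1-t_f^2)^{1/2}u_0$ |
| shared indices | $t_fe_1\pm(1-t_f^2)^{1/2}u_j$, $j\in[n]$ |
| last index | $e_3$ |
| indices assigned to other frequencies | $e_4$ |

The matrix $M_fM_f^\top$ is diagonal. Its entry at $e_1$ is $2\sin^2(\varphi_f/2)+2(n+1)t_f^2$, which lies in $[2n\eta'\sin^2\varphi_f,\,1]$. Its other nonzero entries lie in $[1,4m]$.

Let $H$ be an orthogonal matrix with entries $\pm N_1^{-1/2}$, that is, a normalized Hadamard matrix. Set $A_0=0$ and $A_f=A_{N_3-f}=\lambda_fHM_f$, with $\lambda_f>0$ chosen so that $\sigma_f=\bar\sigma_f$. This defines a real tensor. The columns of each $A_f$ have equal norms, and so do its rows, because $M_fM_f^\top$ is diagonal. Therefore $c_f\|\mathcal A\|^2=\lambda_f^2N_2$, and

$$\eta\lambda_f^2N_2\le L_f\le\lambda_f^2N_2,\qquad\Gamma_f\le\frac{\eta N_2+4m}{2n\eta'\sin^2\varphi_f}\le\bar\Gamma_f.\tag{17}$$

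**The data.** Split $[w,\max_f\bar b_f)$ into the maximal intervals on which $\bar G$ is constant. Each has the form $[\underline b_f,\bar b_f)$, with $\bar G=\bar\Gamma_f$ on it, for some $f$. Distinct intervals have distinct $f$. Call such an $f$ *active* if $\bar b_f>C_0\bar\Gamma_f\underline b_f$.

Define nonnegative numbers by

$$x_f^2=\frac{\bar b_f}{3N_2},\qquad h_f^2=\frac{4m\underline b_f}{N_2}\qquad\text{for active }f,$$

and $x_f=h_f=0$ for all other $f$. For every $f$ let $y_f^2=\min\{\bar b_f,w\}/(3N_2)$. Put

$$v_f^\pm=\cos(\varphi_f/2)e_1\mp\sin(\varphi_f/2)e_2,\qquad Q_f=[\,x_fv_f^+,\ h_fu_0,\ y_fe_3\,].$$

Set $B_0=0$ and $B_f=B_{N_3-f}=H(\lambda_f^{-1}Q_f+[e_5,0,0])$.

The columns of $Q_f$ lie in the range of $M_f$, and $e_5$ is orthogonal to that range. So the system is inconsistent and $D_f^{(0)}=\lambda_f^{-1}HQ_f$. Each of $x_f^2,h_f^2,y_f^2$ is at most $\bar b_f/(3N_2)$. By (17), $b_f\le N_2\|Q_f\|^2\le\bar b_f$, so the system is admissible.

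**The column steps.** Let $Q_f^{(k)}=\lambda_fH^\top D_f^{(k)}$. Up to a common positive factor, the score of index $j$ is $\sum_{f=1}^m\|(M_f)_{:,j}^\top Q_f^{(k)}\|^2$.

We show that the run begins with one stage for each active $f$, in decreasing order of $\bar b_f$. Stage $f$ annihilates the first two columns of $Q_f$ and changes nothing else.

Suppose the earlier stages are complete and the first two columns of $Q_f^{(k)}$ are $xv_f^\pm$ and $h_fu_0$. Put

$$S=x^2\sin^2\varphi_f,\qquad\tau=(1-t_f^2)h_f^2\in[h_f^2/2,\,h_f^2].$$

All other columns of $Q_1^{(k)},\dots,Q_m^{(k)}$ have total squared norm at most $m\underline b_f/N_2=h_f^2/4\le\tau/2$. They are orthogonal to $e_4$. Since $t_f^2\cos^2(\varphi_f/2)=\eta'\sin^2\varphi_f$, the scores are:

- $S$ and $0$ for the two driving indices of $f$;
- $\eta'S+\tau$ for both stopping indices of $f$;
- at most $\eta'S+\tau/2$ for every other index.

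While $(\eta-\eta')S>\tau$, only one driving index is selected. The step replaces $xv_f^\pm$ by $x\cos\varphi_f\,v_f^\mp$, so it multiplies $S$ by $\cos^2\varphi_f$. At the start of the stage,

$$\frac{(\eta-\eta')S}{\tau}\ge\frac{\bar b_f}{C_0\bar\Gamma_f\underline b_f}>1.$$

At the first iteration with $(\eta-\eta')S\le\tau$, we therefore still have $(\eta-\eta')S>\tau\cos^2\varphi_f$. By (16),

$$\eta'S+\tau/2<\eta S\le\eta'S+\tau\le\eta S/\cos^2\varphi_f\le S.$$

So exactly one driving index and the two stopping indices are selected. At frequency $f$ their columns span $e_1,e_2,u_0$, and the stage ends. At the other frequencies, every column selected during the stage equals $e_4$ and has no effect.

We have $1/(-\log\cos^2\varphi_f)\ge1/\sin^2\varphi_f-1\ge(1-\varepsilon)\bar\Gamma_f$. Hence stage $f$ lasts at least

$$(1-\varepsilon)\bar\Gamma_f\big(\log(\bar b_f/\underline b_f)-\log(C_0\bar\Gamma_f)\big)$$

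iterations. For an inactive interval this expression is nonpositive. Summing over all intervals, and using $C_0\bar\Gamma_f\le g^2$, the stages last at least $(1-\varepsilon)\bar T-2mg\log g$ iterations in total.

**The error.** Until the stages end, every entry in the third column of $D_f^{(k)}$ has square $y_f^2/(\lambda_f^2N_1)$. For $k\ge1$ take $i\in J_{k-1}$, and for $k=0$ take any $i$. The system $\mathcal A*\mathcal X=\mathcal B-\mathcal Z^{(k)}$ is consistent, so $\mathcal X^{(k)}$ satisfies its $i$-th equation. Thus

$$(A_f)_{i,:}(X_f^{(k)}-X_{*,f})=-(D_f^{(k)})_{i,:}.$$

Since $\|(A_f)_{i,:}\|^2=\lambda_f^2N_2/N_1$, it follows from (17) that

$$\|X_f^{(k)}-X_{*,f}\|^2\ge\frac{\min\{\bar b_f,w\}}{3\lambda_f^4N_2^2}\ge\frac{\eta^2\min\{\bar b_f,w\}}{3\bar\Gamma_f^2\bar\sigma_f^4}.$$

Summing over the $2m$ nonzero frequencies proves (b). ∎

**Example 4.3 (Two scales).** In Theorem 4.2(b) take $m=2$, fix $\bar\Gamma_1=\bar\Gamma_2=\Gamma\ge C$ and $\nu\ge0$, and let

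$$\bar\sigma_1=\bar b_1=1,\qquad\bar\sigma_2=s<1,\qquad\bar b_2=w=s^{4+4\nu}.$$

Then $\Gamma_*\le\Gamma$, $\|\mathcal A\|_2^2\le\Gamma$ and $1/s\le\kappa\le\sqrt\Gamma/s$. Since $\|X_{*,f}\|^2\le b_f/\sigma_f^4$, we can write $\mathcal X_*=(\mathcal A^\top*\mathcal A)^\nu*\mathcal W$ with $\|\mathcal W\|^2\le4$, where $\mathcal W=\mathcal X_*$ if $\nu=0$. The theorem gives

$$\|\mathcal X^{(k)}-\mathcal X_*\|^2\ge\frac{\eta^2s^{4\nu}}{2\Gamma^2}\qquad\text{for }k\le4(1-\varepsilon)(\nu+1)\Gamma\log(1/s)-4\Gamma\log\Gamma.$$

For $\nu=0$ and $s\to0$, the relative error stays bounded below for $(4-4\varepsilon-o(1))\Gamma\log\kappa$ iterations. This matches the delay allowed by the factor $\kappa^4$ in Corollary 3.2(a).

For $\nu>0$ and given $k$, choose $s$ so that $k$ is the endpoint of the range. The squared error is then at least

$$c\,\exp\Big(-\frac\nu{\nu+1}\frac k{(1-\varepsilon)\Gamma}\Big),$$

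with $c>0$ independent of $k$. As $\varepsilon$ is arbitrary, the constant $\nu/(\nu+1)$ in Corollary 3.2(b) cannot be increased for any $\eta<1$.

**Example 4.4 (The weights $c_f$ are needed).** Let $N_3=2$, $K=1$, $0<\varphi\le\pi/3$ and $R=1/(\sqrt\eta\sin\varphi)$. Take $B_1=0$ and

$$A_0=\begin{bmatrix}\sin\frac\varphi2&-\sin\frac\varphi2&1\\ \cos\frac\varphi2&\cos\frac\varphi2&0\end{bmatrix},\qquad A_1=\begin{bmatrix}0&0&R\\0&0&0\end{bmatrix},\qquad B_0=\begin{bmatrix}\cos\frac\varphi2\\-\sin\frac\varphi2\end{bmatrix}.$$

Both slices satisfy $\|A_f\|_2/\sigma_f\le\sqrt2$. The large norm of the third lateral slice keeps its score below the threshold, so the first two columns alternate as in the proof of Theorem 4.2. The first entry of $D_0^{(k)}$ is therefore $\cos^k\varphi\,\cos(\varphi/2)$.

The rows of $A_0$ are orthogonal. Hence the first entry of $A_0(X_0^{(k)}-X_{*,0})$ equals that of $-D_0^{(l)}$ for some $l\le k$. It follows that $\|\mathcal X^{(k)}-\mathcal X_*\|^2\ge\frac12\cos^{2k}\varphi$. As $\varphi$ can be arbitrarily small, the ordinary condition numbers of the Fourier slices do not by themselves control the rate.

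## 5 Conclusion

The convergence factor of TGDBEK is controlled by the weighted condition numbers of the Fourier slices that carry data. Once these are bounded, differences in scale between the slices cost only a logarithmic number of iterations. For $\eta<1$ and large slice condition numbers, the integral of Theorem 4.2 gives the leading term of the worst-case iteration count, with the error measured up to polynomial factors. We have not determined the best such factors, and the lower bound does not cover $\eta=1$.
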